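# A short proof of Lepski's $\ell$-oracle inequality

Claude

*Autonomous unpublished manuscript*

## 1. Introduction.

Let $X^{(n)}$, $n\in\mathbb N^*$, be an observation whose law $\mathbb P^{(n)}_f$ depends on an unknown element $f$ of a set $\mathfrak F$. Throughout the paper:

- $\mathfrak S$ is a set carrying a semi-metric $\ell$, that is, a nonnegative symmetric function obeying the triangle inequality;
- $G:\mathfrak F\to\mathfrak S$ is the mapping to be estimated;
- $q\ge1$ is a fixed number.

The $\ell$-risk of an $X^{(n)}$-measurable $\mathfrak S$-valued estimator $\widetilde G$ is

$$
\mathcal R^{(\ell)}_n\big[\widetilde G;G(f)\big]=\Big(\mathbb E^{(n)}_f\big[\ell\big(\widetilde G,G(f)\big)\big]^q\Big)^{1/q}.
$$

In this abstract setting Lepski [4] studied a rule for selecting one estimator from a given collection, which generalizes the method of Goldenshluger and Lepski [1], [2]. The rule compares the candidates through auxiliary estimators $\widehat G_{\mathfrak h,\eta}$, and the oracle inequality of [4] requires $\widehat G_{\mathfrak h,\eta}=\widehat G_{\eta,\mathfrak h}$. Some constructions, such as the $U$-statistics of Lepski and Rebelles [6], have this symmetry only in expectation. The main theorem of [5] covers them, at the price of an additional step in the proof and larger constants.

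We show that neither price has to be paid. Section 2 proves the theorem of [5], for the same rule and under the same assumptions, with the constants $9$ and $10$ lowered to $5$ and $6$. The argument also gives the theorem of [4], as well as a bound that needs no symmetry at all. Section 3 shows that the new constants are optimal.

## 2. Selection rule and $\ell$-oracle inequality.

### *2.1. Assumptions.*

The framework is that of [5, Section 3]. Let $\mathfrak H_n$ be a countable parameter set and let $\varepsilon_n,\delta_n\ge0$. For $\mathfrak h,\eta\in\mathfrak H_n$ we are given estimators $\widehat G_{\mathfrak h}$, $\widehat G_{\mathfrak h,\eta}$, nonrandom points $\Lambda_{\mathfrak h}(f)$, $\Lambda_{\mathfrak h,\eta}(f)$ of $\mathfrak S$, and positive $X^{(n)}$-measurable random variables $\Psi_n(\mathfrak h)$. Put

$$
\begin{aligned}
\xi_1&=\sup_{\eta\in\mathfrak H_n}\Big[\ell\big(\widehat G_\eta,\Lambda_\eta(f)\big)-\Psi_n(\eta)\Big]_+,\\
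\xi_2&=\sup_{\mathfrak h,\eta\in\mathfrak H_n}\Big[\ell\big(\widehat G_{\mathfrak h,\eta},\Lambda_{\mathfrak h,\eta}(f)\big)-\big\{\Psi_n(\mathfrak h)\wedge\Psi_n(\eta)\big\}\Big]_+ .
\end{aligned}
$$

Each of the following hypotheses is understood for all $f\in\mathfrak F$ and $n\ge1$.

$\mathbf A^{\rm permute}(\mathbf i)$. $\quad\widehat G_{\mathfrak h,\eta}=\widehat G_{\eta,\mathfrak h}$ for all $\mathfrak h,\eta\in\mathfrak H_n$.

$\mathbf A^{\rm permute}(\mathbf{ii})$. $\quad\ell\big(\Lambda_{\mathfrak h,\eta}(f),\Lambda_{\eta,\mathfrak h}(f)\big)\le\delta_n$ for all $\mathfrak h,\eta\in\mathfrak H_n$.

$\mathbf A^{\rm upper}$. $\quad\mathbb E^{(n)}_f\xi_1^q\le\varepsilon_n^q$ and $\mathbb E^{(n)}_f\xi_2^q\le\varepsilon_n^q$.

In applications each $\Lambda$ is typically the mean of the corresponding estimator. Then $\mathbf A^{\rm upper}$ says that $\Psi_n$ provides upper functions, in the sense of [3], for the stochastic errors.

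### *2.2. The rule and the bound for its risk.*

For $\mathfrak h\in\mathfrak H_n$ set

$$
\widehat R_n(\mathfrak h)=\sup_{\eta\in\mathfrak H_n}\Big[\ell\big(\widehat G_\eta,\widehat G_{\mathfrak h,\eta}\big)-2\Psi_n(\eta)\Big]_+ . \tag{2.1}
$$

The rule selects any $X^{(n)}$-measurable $\hat{\mathfrak h}\in\mathfrak H_n$ such that

$$
\widehat R_n(\hat{\mathfrak h})+2\Psi_n(\hat{\mathfrak h})\le\inf_{\mathfrak h\in\mathfrak H_n}\big\{\widehat R_n(\mathfrak h)+2\Psi_n(\mathfrak h)\big\}+\varepsilon_n. \tag{2.2}
$$

The risk of $\widehat G_{\hat{\mathfrak h}}$ is bounded in terms of

$$
b_n(f,\mathfrak h)=\sup_{\eta\in\mathfrak H_n}\ell\big(\Lambda_{\mathfrak h,\eta}(f),\Lambda_\eta(f)\big),\qquad
\psi_n(f,\mathfrak h)=\big[\mathbb E^{(n)}_f\Psi_n^q(\mathfrak h)\big]^{1/q},
$$

$$
\mathcal B^{(n)}(f,\mathfrak h)=\ell\big(\Lambda_{\mathfrak h}(f),G(f)\big)+2b_n(f,\mathfrak h).
$$

We recall the two known results for comparison only. Neither is used below.

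**Theorem A** ([4]). *Under $\mathbf A^{\rm permute}(\mathbf i)$ and $\mathbf A^{\rm upper}$, for all $f\in\mathfrak F$ and $n\ge1$,*

$$
\mathcal R^{(\ell)}_n\big[\widehat G_{\hat{\mathfrak h}};G(f)\big]\le\inf_{\mathfrak h\in\mathfrak H_n}\big\{\mathcal B^{(n)}(f,\mathfrak h)+5\psi_n(f,\mathfrak h)\big\}+6\varepsilon_n .
$$

**Theorem B** ([5]). *Under $\mathbf A^{\rm permute}(\mathbf{ii})$ and $\mathbf A^{\rm upper}$, for all $f\in\mathfrak F$ and $n\ge1$,*

$$
\mathcal R^{(\ell)}_n\big[\widehat G_{\hat{\mathfrak h}};G(f)\big]\le\inf_{\mathfrak h\in\mathfrak H_n}\big\{\mathcal B^{(n)}(f,\mathfrak h)+9\psi_n(f,\mathfrak h)\big\}+10\varepsilon_n+\delta_n .
$$

The following statement contains Theorem B.

**Theorem 1.** *Under $\mathbf A^{\rm permute}(\mathbf{ii})$ and $\mathbf A^{\rm upper}$, for all $f\in\mathfrak F$ and $n\ge1$,*

$$
\mathcal R^{(\ell)}_n\big[\widehat G_{\hat{\mathfrak h}};G(f)\big]\le\inf_{\mathfrak h\in\mathfrak H_n}\big\{\mathcal B^{(n)}(f,\mathfrak h)+5\psi_n(f,\mathfrak h)\big\}+6\varepsilon_n+\delta_n .
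$$

*Proof.* Fix $\mathfrak h\in\mathfrak H_n$, omit the argument $f$, and write $b=b_n(f,\mathfrak h)$ and $\rho=b+\xi_1+\xi_2$.

For every $\eta\in\mathfrak H_n$, the point $\Lambda_\eta$ lies within $b$ of $\Lambda_{\mathfrak h,\eta}$, hence within $b+\delta_n$ of $\Lambda_{\eta,\mathfrak h}$. Replacing both endpoints by their estimators increases either distance by at most $(\Psi_n(\eta)+\xi_1)+(\Psi_n(\eta)+\xi_2)$. Thus

$$
\ell\big(\widehat G_\eta,\widehat G_{\mathfrak h,\eta}\big)\le\rho+2\Psi_n(\eta),\qquad
\ell\big(\widehat G_\eta,\widehat G_{\eta,\mathfrak h}\big)\le\rho+\delta_n+2\Psi_n(\eta). \tag{2.3}
$$

The first bound says that $\widehat R_n(\mathfrak h)\le\rho$. Using the second bound at $\eta=\hat{\mathfrak h}$, the definition of $\widehat R_n(\hat{\mathfrak h})$, and then (2.2), we get

$$
\begin{aligned}
\ell\big(\widehat G_{\hat{\mathfrak h}},\widehat G_{\mathfrak h}\big)
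&\le\ell\big(\widehat G_{\hat{\mathfrak h}},\widehat G_{\hat{\mathfrak h},\mathfrak h}\big)+\ell\big(\widehat G_{\hat{\mathfrak h},\mathfrak h},\widehat G_{\mathfrak h}\big)\\
&\le\rho+\delta_n+\underbrace{2\Psi_n(\hat{\mathfrak h})+\widehat R_n(\hat{\mathfrak h})}_{\le\ \rho+2\Psi_n(\mathfrak h)+\varepsilon_n}+2\Psi_n(\mathfrak h).
\end{aligned}\tag{2.4}
$$

Adding $\ell\big(\widehat G_{\mathfrak h},G(f)\big)\le\Psi_n(\mathfrak h)+\xi_1+\ell\big(\Lambda_{\mathfrak h},G(f)\big)$ gives

$$
\ell\big(\widehat G_{\hat{\mathfrak h}},G(f)\big)\le\mathcal B^{(n)}(f,\mathfrak h)+5\Psi_n(\mathfrak h)+3\xi_1+2\xi_2+\varepsilon_n+\delta_n .
$$

Now apply Minkowski's inequality and $\mathbf A^{\rm upper}$, and take the infimum over $\mathfrak h$. ∎

We add three comments on the relation to earlier work.

1) The variables $\xi_1,\xi_2$, the bound $\widehat R_n(\mathfrak h)\le\rho$ and the concluding lines are taken from [4] and [5]. Joining two candidates through an auxiliary estimator is the basic device of the Goldenshluger–Lepski method [1], [2]. The new point is the second bound in (2.3) and its use in (2.4).

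2) The only earlier proof of Theorem B known to us is that of [5]. Like the proof in [4], it joins $\widehat G_{\hat{\mathfrak h}}$ to $\widehat G_{\mathfrak h}$ through $\widehat G_{\mathfrak h,\hat{\mathfrak h}}$. Without commutativity, (2.1) does not control $\ell\big(\widehat G_{\mathfrak h},\widehat G_{\mathfrak h,\hat{\mathfrak h}}\big)$, because the indices are in the wrong order. For this reason [5] first establishes the transposition inequality

$$
\ell\big(\widehat G_{\mathfrak h},\widehat G_{\mathfrak h,\eta}\big)\le\widehat R_n(\eta)+6\Psi_n(\mathfrak h)+2\xi_1+2\xi_2+\delta_n ,
$$

by passing from the estimators to the $\Lambda$'s, exchanging the indices, and passing back.

We go through $\widehat G_{\hat{\mathfrak h},\mathfrak h}$ instead, and this step disappears. One side of the triangle is controlled by (2.1) as it stands. The other is controlled by the same computation that bounds $\widehat R_n(\mathfrak h)$, and its cost $2\Psi_n(\hat{\mathfrak h})$ is exactly the penalty in (2.2). In total five stochastic errors are paid for instead of nine.

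3) The commutative case needs no separate argument. Under $\mathbf A^{\rm permute}(\mathbf i)$ the two distances in (2.3) coincide, so the first bound gives the second with $\delta_n=0$. The remaining lines then prove Theorem A.

In fact, the symmetry hypothesis can be dropped if the bias is measured in both orders of the indices. Set

$$
b_n^*(f,\mathfrak h)=\sup_{\eta\in\mathfrak H_n}\ell\big(\Lambda_{\eta,\mathfrak h}(f),\Lambda_\eta(f)\big).
$$

**Corollary 1** (of the proof). *Under $\mathbf A^{\rm upper}$ alone, for all $f\in\mathfrak F$ and $n\ge1$,*

$$
\mathcal R^{(\ell)}_n\big[\widehat G_{\hat{\mathfrak h}};G(f)\big]\le\inf_{\mathfrak h\in\mathfrak H_n}\Big\{\ell\big(\Lambda_{\mathfrak h}(f),G(f)\big)+b_n(f,\mathfrak h)+b_n^*(f,\mathfrak h)+5\psi_n(f,\mathfrak h)\Big\}+6\varepsilon_n .
$$

*Proof.* Hypothesis $\mathbf A^{\rm permute}(\mathbf{ii})$ served only to bound $\ell(\Lambda_\eta,\Lambda_{\eta,\mathfrak h})$ by $b+\delta_n$. Bound this distance by $b_n^*(f,\mathfrak h)$ instead. Then $\rho+\delta_n$ becomes $b_n^*(f,\mathfrak h)+\xi_1+\xi_2$ in (2.3) and (2.4), and the proof ends as before. ∎

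## 3. One example in which the bound is attained.

We show that, under the assumptions of Section 2.1, the proof of Theorem 1 loses nothing.

Fix $n$ and arbitrary numbers $a,b,\varepsilon_n,\delta_n\ge0$ and $\psi>0$, and put $s=\psi+\varepsilon_n$. Take $\mathfrak S=\mathbb R$ with the usual distance, $G\equiv0$, $\mathfrak H_n=\{1,2\}$ and $\Psi_n\equiv\psi$. All the estimators are constants, defined by

$$
\begin{aligned}
\Lambda_1&=a, & \widehat G_1&=\Lambda_1+s,\\
\Lambda_{2,1}&=a+b+4s+\varepsilon_n,\qquad & \widehat G_{2,1}&=\Lambda_{2,1}-s,\\
\Lambda_{1,2}&=\Lambda_{2,1}+\delta_n, & \widehat G_{1,2}&=\Lambda_{1,2}-s,\\
\Lambda_2&=\Lambda_{1,2}+b, & \widehat G_2&=\Lambda_2+s,
\end{aligned}
$$

and $\Lambda_{j,j}=\Lambda_j$, $\widehat G_{j,j}=\widehat G_j$ for $j=1,2$.

Here $\xi_1=\xi_2=\varepsilon_n$ and $|\Lambda_{1,2}-\Lambda_{2,1}|=\delta_n$, so $\mathbf A^{\rm upper}$ and $\mathbf A^{\rm permute}(\mathbf{ii})$ hold. Next,

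$$
\widehat R_n(1)=\big|\widehat G_2-\widehat G_{1,2}\big|-2\psi=b+2\varepsilon_n,\qquad
\widehat R_n(2)=\big|\widehat G_1-\widehat G_{2,1}\big|-2\psi=b+3\varepsilon_n .
$$

Hence $\hat{\mathfrak h}=2$ satisfies (2.2), and

$$
\mathcal R^{(\ell)}_n\big[\widehat G_{\hat{\mathfrak h}};G(f)\big]=\widehat G_2=a+2b+5\psi+6\varepsilon_n+\delta_n .
$$

On the other hand, $\mathcal B^{(n)}(f,1)=a+2b\le\Lambda_2\le\mathcal B^{(n)}(f,2)$. So Theorem 1 holds with equality.

The five parameters $a,b,\psi,\varepsilon_n,\delta_n$ vary independently. Therefore none of their coefficients $1,2,5,6,1$ can be lowered, even by raising the others, in a bound valid for all collections satisfying the assumptions and all selectors satisfying (2.2). Better constants may of course hold in particular models.
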